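\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Condition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Vh}{\widehat V}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\fn}[1]{\lVert #1\rVert_F}

\title{A Maximum Principle for the Spectrum of Tyler's Residual Scatter\\ in High-Dimensional Multivariate Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
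We give a short proof that Tyler's scatter of restricted regression residuals obeys the Gaussian Marchenko--Pastur law under elliptical errors, the main theorem of Karamikabir and Arashi (2026). The proof applies the Cauchy--Schwarz inequality at the observation with the largest relative weight. It uses no earlier asymptotic result on Tyler's estimator, and it contains a new proof for independent samples. Under the original moment and leverage conditions, convergence is almost sure up to a scalar factor, and that factor tends to one in probability. It does so almost surely for multivariate-$t$ errors with more than two degrees of freedom, or when the leverages are $o(n^{-1/2})$. We also show that the Gaussian shrinkage function recovers the rotation-equivariant oracle. Two clauses of the original statement are false in general: almost sure convergence under trace normalization, and consistency of the uncapped analytic shrinker. One example disproves both, and we prove a corrected form of each.
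\end{abstract}

\section{Introduction}

Let $Y=XB+E$ be a regression of $p$ responses on $d$ covariates, observed $n$ times, with $p$ proportional to $n$. Suppose that $B$ satisfies a known restriction $\mathbf RB=0$ of rank $q$, and that the rows of $E$ are independent and elliptical,
\begin{equation}\label{eq:ell}
e_i=R_i\,\Sigma^{1/2}u_i,\qquad R_i>0,\qquad u_i\text{ uniform on }\mathbb S^{p-1}.
\end{equation}
\citet{KA} estimate the shape matrix $\Sigma$ by shrinking the eigenvalues of Tyler's scatter of the restricted residuals. Their method rests on their Theorem~1, which states that this scatter has the same limiting spectrum as a Gaussian sample covariance matrix, whatever the law of the radii.

Tyler's estimator of the errors themselves would not depend on the radii. Each residual, however, mixes many errors, and one large radius can align many residuals. The proof in \citet{KA} asserts that all residual directions are uniformly close to the error directions, and then quotes the limit theorem for independent samples. The uniform approximation can fail (Remark~\ref{rem:directions}), and the stability of Tyler's fixed point under such a perturbation is not proved there. We work directly with the fixed-point equation and need none of these three ingredients.

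\subsection{Related work}

Three lines of research bear on the proof.

The first concerns the estimator of \citet{Tyler} for independent samples. Its Marchenko--Pastur law is due to \citet{ZCS}. They write the weights as the solution of an optimization problem, bound the inverse of a Jacobian in $\ell^\infty$, and locate the solution by a fixed-point theorem. \citet{RKN} repaired a gap in the Jacobian bound and treated more general distributions. \citet{FM} and \citet{LR} obtain finite-sample error bounds from expansion properties and frame scaling. We share with \citet{ZCS} the idea that few entries in a row of a Gaussian hat matrix are unusually small. We use it only for a counting bound in one row.

The second is the analysis of Maronna's estimators by \citet{CPS}, from which we take the idea of examining the index where the ratio of a weight to its predicted value is extreme. Their argument closes through strict monotonicity of $x\mapsto xu(x)$, where $u$ is the weight function. For Tyler's weight $u(x)=1/x$ this map is constant, so a different way to conclude is needed.

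The third is nonlinear shrinkage. \citet{LP} identified the limiting shrinkage function, and \citet{LW} gave the kernel estimator of it used here. For sample covariance matrices, \citet{LinPan} and \citet{DLY} prove convergence of the individual oracle eigenvalues. We need only a mean-square version, for the residual scatter, and derive it by the standard leave-one-out method \citep{BS}.

\subsection{Contributions}

First, we prove the spectral law by a maximum principle (Theorem~\ref{thm:main}). Tyler's equation bounds each weight, essentially, by an average of the others. At the largest relative weight this forces almost all relative weights to be nearly as large. The probabilistic inputs are elementary Gaussian estimates and the classical Marchenko--Pastur theorem.

Second, we prove the consequence for the oracle (Theorem~\ref{thm:oracle}). It concerns eigenvectors, so it does not follow from convergence of the spectrum alone.

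Third, we show that the original theorem cannot be proved exactly as printed (Proposition~\ref{prop:counter}). The trace normalization can destroy almost sure convergence, and outlying eigenvalues can make the analytic shrinker inconsistent.

\subsection{Organization and notation}

Section~\ref{sec:model} defines the estimators, Section~\ref{sec:results} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Appendix. For a symmetric $p\times p$ matrix, $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues, and the empirical spectral distribution (ESD) is the uniform law on them. We write $\langle A\rangle=p^{-1}\tr A$ for the normalized trace, $\lesssim$ for an inequality up to a constant, and $\to_p$ for convergence in probability.

\section{The restricted model and estimation}\label{sec:model}

Let $P$ be the orthogonal projection onto $\{X\beta:\mathbf R\beta=0\}$, a space of dimension $d-q$. The restricted residuals $r_1,\dots,r_n$ are the rows of $(I-P)Y=(I-P)E$. Tyler's scatter is the positive definite solution of
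\begin{equation}\label{eq:tyler}
\Vh=\frac pn\sum_{j=1}^n\frac{r_jr_j^\top}{r_j^\top\Vh^{-1}r_j},\qquad \tr\Vh=p .
\end{equation}
The first equation determines $\Vh$ only up to a scalar. \citet{KA} restore the scale with
\[
\widehat\sigma^2=\med_j\big(r_j^\top\Vh^{-1}r_j\big)\big/\med(R_1^2),
\]
the sample median divided by its population analogue.

Let $\ell_1\ge\dots\ge\ell_p$ and $\psi_1,\dots,\psi_p$ be the eigenvalues and orthonormal eigenvectors of $\widehat\sigma^2\Vh$. Let $k$ be the Epanechnikov density on $[-\sqrt5,\sqrt5]$. Its Stieltjes transform $\kappa(\zeta)=\int k(s)(s-\zeta)^{-1}ds$ extends continuously to the closed upper half-plane, with $|\kappa(\zeta)|\lesssim(1+|\zeta|)^{-1}$. The analytic shrinkage of \citet{LW}, at ratio $c=p/(n-d+q)$ and bandwidth $b$, is
\begin{equation}\label{eq:lw}
\widehat\varphi_b(x)=\frac{x}{|1-c-cx\,\widehat m_b(x)|^2},\qquad
\widehat m_b(x)=\frac1p\sum_{j=1}^p\frac1{b\ell_j}\,\kappa\Big(\frac{x-\ell_j}{b\ell_j}\Big).
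\end{equation}
This rule is scale equivariant. The estimator of \citet{KA} and its rotation-equivariant oracle are therefore
\[
\widehat\Sigma_{\mathrm{RRE}}=\sum_i\widehat\varphi_b(\ell_i)\,\psi_i\psi_i^\top\quad(b=n^{-1/3}),
\qquad
\Sigma^\star=\sum_i(\psi_i^\top\Sigma\psi_i)\,\psi_i\psi_i^\top .
\]
We measure the distance to the oracle in the scale-invariant loss per coordinate,
\[
\mathcal D(A)=p^{-1}\fn{\Sigma^{-1/2}(A-\Sigma^\star)\Sigma^{-1/2}}^2 .
\]

\section{Asymptotic results}\label{sec:results}

We use the conditions of \citet{KA}, without their requirements on the limits of $d/n$ and $q/n$ and on the eigenvalues of $X^\top X$, which are not needed.

\begin{assumption}\label{c1}
$p/(n-d+q)\to\tilde y\in(0,1)$ as $n,p\to\infty$.
\end{assumption}

\begin{assumption}\label{c2}
The matrices $X$ and $\mathbf R$ are deterministic and of full rank, and $h_n=\max_iP_{ii}\to0$.
\end{assumption}

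\begin{assumption}\label{c3}
The errors follow \eqref{eq:ell}, with the $u_i$ independent of each other and of the radii. There is an i.i.d.\ sequence $\rho_1,\rho_2,\dots>0$ with $\E\rho_1^2<\infty$ and $\E\rho_1^{-2}<\infty$ such that either $R_i=\rho_i$ for all $i$, or $R_i=\rho_i\chi_i$ for all $i$, where the $\chi_i^2\sim\chi^2_p$ are independent of each other and of $(\rho_i)$.
\end{assumption}

\begin{assumption}\label{c4}
$\tr\Sigma=p$, the eigenvalues of $\Sigma$ stay in a fixed interval $[\underline\sigma,\overline\sigma]\subset(0,\infty)$, and the ESD of $\Sigma$ has a weak limit $H$.
\end{assumption}

Condition~\ref{c3} makes explicit how the radii depend on $n$, as an almost sure statement requires. Its second form covers Gaussian scale mixtures. Remark~\ref{rem:array} treats general triangular arrays.

Let $F=F_{\tilde y,H}$ be the generalized Marchenko--Pastur law. Its Stieltjes transform $m$ satisfies
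\begin{equation}\label{eq:mp}
m(\zeta)=\int\frac{dH(t)}{t\,\xi(\zeta)-\zeta},\qquad \xi(\zeta)=1-\tilde y-\tilde y\,\zeta\, m(\zeta).
\end{equation}
It is the limit for Gaussian sample covariance matrices and does not involve the radial law.

\begin{theorem}\label{thm:main}
Under Conditions~\ref{c1}--\ref{c4}, almost surely $\Vh$ exists and is unique for all large $n$, and there are random scalars $s_n>0$ with the following properties.
\begin{enumerate}
\item[(i)] The ESD of $s_n\Vh$ converges weakly to $F$ almost surely. If $\rho_1$ has a unique median, then $\widehat\sigma^2/s_n\to1$ almost surely, so the same holds for $\widehat\sigma^2\Vh$.
\item[(ii)] $s_n\to_p1$. Hence the ESD of $\Vh$ converges weakly to $F$ in probability.
\item[(iii)] Both limits in (ii) are almost sure if $h_n=o(n^{-1/2})$, or if $\rho_1^2\in L^r$ and $\rho_1^{-2}\in L^{r'}$ for some $r,r'\in[1,\infty]$ with $1/r+1/r'=1$.
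\end{enumerate}
\end{theorem}

The matrix $\widehat\sigma^2\Vh$ in (i) is the one that the estimator shrinks. The moment alternative in (iii) holds for the Gaussian law, the contaminated normal, and every multivariate $t$ with more than two degrees of freedom.

\begin{remark}\label{rem:array}
Part (ii) also holds for i.i.d.\ radii whose law depends arbitrarily on $n$, provided that $\E R_1^2\,\E R_1^{-2}$ stays bounded. This is shown at the end of the proof.
\end{remark}

\subsection{The rotation-equivariant oracle}

Let $\varphi(x)=x/|\xi(x)|^2$ be the Gaussian shrinkage function, where $\xi(x)$ is the boundary value from the upper half-plane. Fix $K\ge\overline\sigma$ and put $\varphi_K=\min(\varphi,K)$. The cap is inactive $F$-almost everywhere.

\begin{theorem}\label{thm:oracle}
Under Conditions~\ref{c1}--\ref{c4}, the following hold almost surely.
\begin{enumerate}
\item[(i)] $\mathcal D\big(\varphi_K(s_n\Vh)\big)\to0$.
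\item[(ii)] If $\rho_1$ has a unique median, the capped analytic shrinker $\widehat\Sigma_{b,K}=\sum_i\min\{\widehat\varphi_b(\ell_i),K\}\psi_i\psi_i^\top$ satisfies $\lim_{b\to0}\limsup_{n}\mathcal D(\widehat\Sigma_{b,K})=0$.
\end{enumerate}
\end{theorem}

\subsection{Necessity of the corrections}

Theorem~1 of \citet{KA} claims almost sure convergence for the trace-normalized $\Vh$, and consistency of $\widehat\Sigma_{\mathrm{RRE}}$ without a cap. Neither holds under its hypotheses.

\begin{proposition}\label{prop:counter}
There is a model satisfying Conditions~\ref{c1}--\ref{c4}, and all the conditions of \citet{KA}, in which
\begin{enumerate}
\item[(i)] almost surely, the ESD of $\Vh$ converges along a subsequence to the point mass at zero;
\item[(ii)] $\mathcal D(\widehat\Sigma_{\mathrm{RRE}})\to_p\infty$.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:directions}
In this model some pairs of residuals are asymptotically parallel, while all pairs of errors are asymptotically orthogonal. The residual directions are therefore not uniformly close to the error directions.
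\end{remark}

\section{Discussion}\label{sec:disc}

A limiting spectrum is unaffected by $o(n)$ of the weights. This is why a one-sided inequality at a single index is enough. The independent-sample results of \citet{ZCS} and \citet{RKN} control every weight and give operator-norm rates, which we do not recover. For residuals such an approximation is false in general, since $\lambda_1(\Vh)$ diverges in Proposition~\ref{prop:counter}. Theorem~\ref{thm:oracle}(ii) lets the bandwidth vanish after $n\to\infty$. We have not determined whether the capped shrinker is also consistent at the particular bandwidth $n^{-1/3}$.

\appendix
\section*{Appendix}
\section*{Preliminaries}

Write $h=h_n$, $y=p/n$ and $\theta=\{y/(1-y)\}^{1/2}$. Since $\rank P=\tr P\le nh=o(n)$, we have $y\to\tilde y$. Let $D=\diag(R_j)$, and let $U$ have rows $u_j^\top$. The whitened residuals $x_j=\Sigma^{-1/2}r_j$ are the rows of $(I-P)DU$.

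A common factor in the radii changes neither $\Vh$ nor $\widehat\sigma^2$. In the second form of Condition~\ref{c3} we therefore divide the radii by $\sqrt p$, so that in both forms $\max_j|R_j/\rho_j-1|\to0$ almost surely. By the strong law,
\[
M_n:=\Big(\frac1n\sum_jR_j^2\Big)\Big(\frac1n\sum_jR_j^{-2}\Big)=O(1)\quad\text{almost surely}.
\]

Multiply each $u_j$ by a fresh independent $\chi_p$ variable to obtain $z_j$. The matrix $Z$ with rows $z_j^\top$ is standard Gaussian and independent of the radii. We have $\sqrt p\,U=\Lambda Z$, where $\Lambda=\diag(\sqrt p/\|z_j\|)$ and $\op{\Lambda-I}\to0$ almost surely. Put $S=n^{-1}\Sigma^{1/2}Z^\top Z\Sigma^{1/2}$.

Besides chi-square and binomial tail bounds, Theorem~\ref{thm:main} uses three classical results.
\begin{enumerate}
\item[(A)] Equation \eqref{eq:tyler} has a unique positive definite solution if the $r_j$ are nonzero and each subspace of dimension $0<s<p$ contains fewer than $ns/p$ of them \citep[Theorems 1 and 2]{KT}.
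\item[(B)] The singular values of an $n'\times p$ standard Gaussian matrix, $n'\ge p$, all lie within $\sqrt p+t$ of $\sqrt{n'}$, except with probability $2e^{-t^2/2}$ \citep[Theorem II.13]{DS}.
\item[(C)] The ESD of $S$ converges weakly to $F$ almost surely \citep{Sil}.
\end{enumerate}

\section*{Proof of Theorem~\ref{thm:main}}

Step~0 checks existence. Step~1 scales the weights so that they touch an explicit upper envelope. Step~2 constructs a test vector for each index, and Step~3 uses it at the point of contact. Step~4 reads off the spectrum and the trace. Limits are almost sure unless stated otherwise.

\medskip
\emph{Step 0 (existence).}
For any index set $A$, the rows of $I-P$ indexed by $A$ have rank $\varrho\ge\tr(I-P)_{AA}\ge(1-h)|A|$. The same rows of $(I-P)DU$ have rank $\min(p,\varrho)$ almost surely. Indeed, some minor of that order is a nonzero polynomial in $U$, affine in each $u_j$ by the Cauchy--Binet formula. It is then not identically zero on the product of spheres, and by analyticity its zero set there is null. Hence no residual vanishes, and a subspace of dimension $0<s<p$ contains at most $s/(1-h)$ residuals. Once $y<1-h$, (A) applies.

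\medskip
\emph{Step 1 (an envelope for the weights).}
Choose positive numbers $\epsilon=\epsilon_n\to0$ with $\epsilon^2\ge h$; if $nh^2\to0$, require also $\epsilon^2\ge nh^2$. The symmetric matrix $N=(P_{ij}^2/\epsilon)_{i,j}$ has row sums $P_{ii}/\epsilon\le\epsilon$. Define
\[
\phi=\sum_{l\ge0}N^l\,(R_1^{-2},\dots,R_n^{-2})^\top,\qquad a_j=R_j^2\,(N\phi)_j\ge0,
\]
so that
\begin{equation}\label{eq:env}
R_j^2\phi_j=1+a_j,\qquad R_j^2\sum_iP_{ij}^2\phi_i=\epsilon a_j .
\end{equation}
Since $\sum_j(N\phi)_j\le\frac{\epsilon}{1-\epsilon}\sum_jR_j^{-2}$, the Cauchy--Schwarz inequality gives
\[
\alpha:=\frac1n\sum_j\sqrt{a_j}\le\Big(\frac{\epsilon M_n}{1-\epsilon}\Big)^{1/2}\to0 .
\]
Thus $J=\{j:a_j>\alpha\}$ has at most $n\sqrt\alpha=o(n)$ elements. It depends only on the radii.

Set
\[
s_n=\min_j\phi_j\,r_j^\top\Vh^{-1}r_j,\qquad \omega_j=\frac{s_n}{r_j^\top\Vh^{-1}r_j},\qquad w_j=R_j^2\omega_j .
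\]
Then $s_n\Vh=y\sum_j\omega_jr_jr_j^\top$. Moreover $\omega_j\le\phi_j$, that is $w_j\le1+a_j$, with equality for at least one index.

\medskip
\emph{Step 2 (test vectors).}
For each $i$ let
\[
L_i=\Big\{v\in\R^p:\ \sum_{l\ne i}P_{jl}R_l\,u_l^\top v=0\text{ for all }j,\quad u_j^\top v=0\text{ for all }j\in J\setminus\{i\}\Big\}.
\]
This subspace is determined by the radii and $(z_j)_{j\ne i}$. Its codimension $\nu_i$ is at most $\rank P+|J|=o(n)$. We claim that there are $v_i\in L_i$ and standard Gaussian vectors $g_i=(g_{ij})_{j\ne i}$ with
\begin{equation}\label{eq:test}
u_i^\top v_i=1,\qquad \max_i\sum_{j\ne i}\big(\theta\,u_j^\top v_i-g_{ij}/\sqrt n\big)^2\to0 .
\end{equation}
For any fixed tolerance, each Gaussian estimate below fails with probability $O(e^{-c\sqrt n})$ for some $c>0$. By a union bound and the Borel--Cantelli lemma, the estimates hold uniformly in $i$.

Let $Z_i$ be $Z$ without row $i$, and put $\beta=Z_i(Z_i^\top Z_i)^{-1}z_i\in\R^{n-1}$. The law of $\beta$ is rotation invariant. Also $\|\beta\|^2=z_i^\top(Z_i^\top Z_i)^{-1}z_i$ has Hotelling's law, that of a ratio $\chi^2_p/\chi^2_{n-p}$ of independent variables. Multiplying $\beta/\|\beta\|$ by a fresh $\chi_{n-1}$ variable gives a standard Gaussian $g_i$ with $\|\beta-\theta g_i/\sqrt n\|\to0$.

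Choose $v\in L_i$ so that $Z_iv$ is the orthogonal projection of $\beta$ onto $Z_iL_i$. Given $Z_i$ and the radii, $\beta-Z_iv$ is a centred Gaussian vector in a space of dimension $\nu_i$. Its covariance has norm at most $\op{(Z_i^\top Z_i)^{-1}}$, which is $O(1/n)$ by (B). Since $\Pr(\chi^2_\nu>2\nu+\sqrt n)\le e^{-\sqrt n/4}$, we get $\|\beta-Z_iv\|\to0$. It follows that
\[
z_i^\top v=\beta^\top Z_iv=\theta^2+o(1).
\]
The vector $v_i=v/(u_i^\top v)$ satisfies $u_j^\top v_i=(\|z_i\|/\|z_j\|)\,z_j^\top v/z_i^\top v$, and \eqref{eq:test} follows.

\medskip
\emph{Step 3 (the maximum principle).}
By Cauchy--Schwarz, $(r_i^\top v)^2\le(r_i^\top\Vh^{-1}r_i)(v^\top\Vh v)$ for every $v$. Insert $s_n\Vh=y\sum_j\omega_jr_jr_j^\top$, replace $v$ by $\Sigma^{-1/2}v$, and move the $i$th term to the left:
\begin{equation}\label{eq:key}
\omega_i\,(x_i^\top v)^2\le\theta^2\sum_{j\ne i}\omega_j\,(x_j^\top v)^2 .
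\end{equation}
Take an index $i$ with $w_i=1+a_i$, and take $v=v_i$. The definition of $L_i$ gives
\[
x_j^\top v_i=R_j\,u_j^\top v_i-P_{ji}R_i\qquad\text{for all }j.
\]
Taking square roots in \eqref{eq:key}, and using the triangle inequality, $\omega_j\le\phi_j$ and \eqref{eq:env}, we obtain
\[
(1-h)\sqrt{1+a_i}\le\Big\{\sum_{j\ne i}w_j(\theta\,u_j^\top v_i)^2\Big\}^{1/2}+\theta\sqrt{\epsilon a_i}.
\]
So for large $n$ the first term on the right is at least $1-h-\theta\sqrt\epsilon=1-o(1)$, however large $a_i$ may be.

Put $t_j=(1-w_j)_+\in[0,1]$. The terms with $j\in J$ vanish from the sum, and for $j\notin J$ we have $w_j\le(1+\alpha)(1-t_j)$. By \eqref{eq:test},
\[
\frac1n\sum_{j\ne i}(1-t_j)\,g_{ij}^2\ge1-o(1),\qquad\text{hence}\qquad\frac1n\sum_{j\ne i}t_j\,g_{ij}^2\to0 .
\]
Fix $\delta>0$. Since $\Pr(|g_{ij}|\le\delta)\le0.8\,\delta$, for large $n$ each of the vectors $g_1,\dots,g_n$ has at most $\delta n$ entries in $[-\delta,\delta]$. Therefore $\sum_jt_j\le1+\delta n+\delta^{-2}o(n)$. As $\delta$ is arbitrary,
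\begin{equation}\label{eq:weights}
1-t_j\le w_j\le1+a_j,\qquad\frac1n\sum_jt_j\to0 .
\end{equation}
In particular $w_j\to1$ uniformly outside a set of $o(n)$ indices.

\medskip
\emph{Step 4 (spectrum and trace).}
With $W=\diag(w_j)$ and $\Omega=\diag(\omega_j)$,
\[
s_n\Vh=n^{-1}\Sigma^{1/2}Z^\top T^\top TZ\Sigma^{1/2},\qquad T=(W^{1/2}-\Omega^{1/2}PD)\Lambda .
\]
By Step~3 and $\rank P=o(n)$, the matrix $T-I$ is the sum of a matrix of rank $o(n)$ and one of norm $o(1)$. Since $\op Z^2=O(n)$,
\begin{equation}\label{eq:equiv}
s_n\Vh=S+\Delta_1+\Delta_2,\qquad\rank\Delta_1=o(n),\qquad\op{\Delta_2}\to0,
\end{equation}
with $\Delta_1,\Delta_2$ symmetric. By Weyl's inequalities neither term changes a limiting ESD, so (C) gives the first claim of (i). Next, $r_j^\top\Vh^{-1}r_j/s_n=R_j^2/w_j=\rho_j^2\{1+o(1)\}$ uniformly outside $o(n)$ indices. If $\rho_1$ has a unique median, the sample median of these numbers and $\med(R_1^2)$ both tend to $\med(\rho_1^2)$. This completes (i).

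Taking traces gives $s_n=\fn{TZ\Sigma^{1/2}}^2/(np)$, while $\fn{Z\Sigma^{1/2}}^2/(np)\to1$. By \eqref{eq:weights} and \eqref{eq:env},
\[
\fn{W^{1/2}-I}^2\le\sum_j(t_j+a_j),\qquad\fn{\Omega^{1/2}PD}^2\le\epsilon\sum_ja_j .
\]
Consequently
\[
|\sqrt{s_n}-1|\lesssim\sqrt{\bar a}+o(1),\qquad
\bar a:=\frac1n\sum_ja_j=\frac1n\sum_{l\ge1}\sum_{i,j}R_i^2\,(N^l)_{ij}\,R_j^{-2}.
\]
The matrix $N^l$ has row and column sums at most $\epsilon^l$. Also $\E(R_i^2R_j^{-2})\le\E R_1^2\,\E R_1^{-2}=O(1)$, including when $i=j$. Thus $\E\bar a=O(\epsilon)$, which proves (ii).

For (iii), $P_{ij}^2\le h^2$ shows that the entries of $N^l$ are at most $h^2\epsilon^{l-2}$. If $nh^2\to0$, this gives $\bar a\lesssim nh^2M_n/\epsilon\le\epsilon M_n\to0$. Under the moment alternative, $N^l$ has norm at most $\epsilon^l$ on $\ell^{r'}$, so H\"older's inequality and the strong law give $\bar a=O(\epsilon)$ almost surely.

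Finally, in the setting of Remark~\ref{rem:array} we still have $\E\bar a\to0$. Every subsequence has a further subsequence along which $\bar a\to0$ almost surely, and hence $\alpha\le\sqrt{\bar a}\to0$. The proof above applies along it, which gives (ii). \hfill$\square$

\section*{Proof of Theorem~\ref{thm:oracle}}

Let $V=s_n\Vh$ for part (i) and $V=\widehat\sigma^2\Vh$ for part (ii). In either case $V$ has a decomposition \eqref{eq:equiv}. Write $\ell_i$ for its eigenvalues and $d_i=\psi_i^\top\Sigma\psi_i$.

We use two published facts. First, $F$ has compact support in $(0,\infty)$ by (B), and $m$ extends continuously to the closed upper half-plane \citep{SC}. There $1/\xi$ is bounded and continuous. Indeed $\xi(0)=1-\tilde y$ and $\xi(\infty)=1$, and at a zero of $\xi$ equation \eqref{eq:mp} would give $\zeta m=-1$, hence $\xi=1$. Second, for bounded continuous $f$ and nonreal $\zeta$, almost surely
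\begin{equation}\label{eq:lp}
\langle\Sigma f(S)\rangle\to\int f\varphi\,dF,\qquad 1+y\langle\Sigma(S-\zeta)^{-1}\rangle\to1/\xi(\zeta);
\end{equation}
see \citet{LP}, Theorem~1.4 and Lemma~2.2 of the arXiv version.

\medskip
\emph{Step 1 (two resolvents).}
Write $S=\sum_jc_jc_j^\top$ with $c_j=n^{-1/2}\Sigma^{1/2}z_j$. Let $G,G'$ be the resolvents of $S$ at nonreal $\zeta,\zeta'$, and $G_j,G_j'$ those of $S-c_jc_j^\top$. By the Sherman--Morrison formula,
\[
\langle\Sigma G'SG\rangle=\frac1p\sum_j\frac{c_j^\top G_j\Sigma G_j'c_j}{(1+c_j^\top G_jc_j)(1+c_j^\top G_j'c_j)}
=\xi(\zeta)\xi(\zeta')\,\langle\Sigma G\Sigma G'\rangle+o(1).
\]
For the last equality we used \eqref{eq:lp} and the Gaussian estimate $c_j^\top A_jc_j=y\langle\Sigma A_j\rangle+o(1)$, uniform in $j$ for bounded $A_j$ independent of $c_j$. Restoring the rank-one term changes each normalized trace by $O(1/p)$. Applying \eqref{eq:lp} to the left side gives
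\begin{equation}\label{eq:two}
\langle\Sigma G\Sigma G'\rangle\to\int\frac{t\varphi(t)\,dF(t)}{\xi(\zeta)(t-\zeta)\,\xi(\zeta')(t-\zeta')}.
\end{equation}
By equicontinuity this holds almost surely for all nonreal $\zeta,\zeta'$ at once.

By \eqref{eq:equiv}, the resolvents of $V$ and $S$ differ by $o(p)$ in trace norm. Hence \eqref{eq:two} also holds for $V$, and $p^{-1}\sum_id_i\delta_{\ell_i}$ converges weakly to $\varphi\,dF$. Since $d_i\le\overline\sigma$, we have $\varphi=\varphi_K$ $F$-almost everywhere.

\medskip
\emph{Step 2 (the oracle eigenvalues).}
Now let $G=(V-x-\mathrm i\eta)^{-1}$ with $\eta>0$. The function $x\mapsto(2\eta/\pi)\{\im(\ell-x-\mathrm i\eta)^{-1}\}^2$ is a probability density. Expanding in the basis $(\psi_i)$ and dropping the nonnegative off-diagonal terms gives
\[
\frac1p\sum_id_i^2\le\frac{2\eta}\pi\int_\R\langle\Sigma\,\im G\,\Sigma\,\im G\rangle\,dx .
\]
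The integrand is at most $\overline\sigma^2\langle(\im G)^2\rangle$, which converges in $L^1(dx)$ by Scheff\'e's lemma. We may therefore pass to the limit using \eqref{eq:two}. After the substitution $x=t+\eta s$,
\[
\limsup_n\frac1p\sum_id_i^2\le\int t\varphi(t)\,\frac2\pi\int_\R\Big\{\im\frac1{\xi(t+\eta s+\mathrm i\eta)\,(s+\mathrm i)}\Big\}^2ds\,dF(t).
\]
For complex $w$ we have $(2/\pi)\int\{\im(w/(s+\mathrm i))\}^2ds=|w|^2$. As $\eta\to0$, dominated convergence shows that the right side tends to $\int t\varphi|\xi|^{-2}dF=\int\varphi^2dF$. Expanding the square,
\[
\limsup_n\frac1p\sum_i\{d_i-\varphi_K(\ell_i)\}^2\le(1-2+1)\int\varphi^2dF=0 .
\]
Since $\Sigma\succeq\underline\sigma I$, we get $\mathcal D(\varphi_K(V))\to0$. This proves (i).

\medskip
\emph{Step 3 (the kernel estimate).}
Fix $b<1/\sqrt5$. The summand of $\widehat m_b(x)$ in \eqref{eq:lw} is jointly continuous in $x,\ell_j>0$ and is $O(1/(bx))$. By Theorem~\ref{thm:main}(i), locally uniformly in $x>0$,
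\[
\widehat m_b(x)\to\int\frac1{b\ell}\,\kappa\Big(\frac{x-\ell}{b\ell}\Big)dF(\ell)=\int\frac{k(s)}{1+bs}\,m\Big(\frac x{1+bs}\Big)ds .
\]
The equality is Fubini's theorem in the upper half-plane, extended to the boundary by continuity. As $b\to0$ the right side tends to $m(x)$ locally uniformly. Thus $\min(\widehat\varphi_b,K)\to\varphi_K$ locally uniformly in the iterated limit. All but $o(p)$ eigenvalues lie in a fixed compact subset of $(0,\infty)$, and both functions are bounded by $K$. With Step~2 this proves (ii). \hfill$\square$

\section*{Proof of Proposition~\ref{prop:counter}}

Take $\Sigma=I$, $p=\lceil3n/4\rceil$ and $R_i=\rho_i$, where
\[
\Pr(\rho_1>t)=\Pr(\rho_1<1/t)=\tfrac12t^{-5/2}\qquad(t\ge1).
\]
Partition $\{1,\dots,n\}$ into groups with sizes between $g=\lceil\log n\rceil$ and $2g$. Let $X$ have orthogonal columns of length $\sqrt n$: multiples of the group indicators, and one more column whose coefficient the restriction sets to zero. Then $P$ averages within groups, $h\le1/g$, and $d/n\to0$. All the conditions hold, and $\rho_1$ has a unique median. Steps 1 and 2 apply to any deterministic sequence of partitions.

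\medskip
\emph{Step 1 (the smallest eigenvalue).}
By \eqref{eq:weights}, $A=\{j:w_j<1/2\}$ has size $o(n)$. Put $\mathcal W_A=\col(D^{-1}P)+\R^A$, where $\R^A$ is the space of vectors supported on $A$. For a unit vector $v$, the vector $(r_j^\top v/R_j)_j$ equals $Uv-D^{-1}PDUv$. Therefore
\[
v^\top(s_n\Vh)v\ge\frac y2\dist(Uv,\mathcal W_A)^2=\frac1{2n}\dist(\Lambda Zv,\mathcal W_A)^2 .
\]
Condition on the radii and fix a set $A$ of size at most $\delta n$, with $\delta$ small. Apply (B) to the projection of $Z$ onto $\mathcal W_A^\perp$. Since $1-\sqrt{3/4}>1/10$, we get $\min_v\dist(Zv,\mathcal W_A)\ge\sqrt n/10$ except with probability $e^{-cn}$, where $c>0$ does not depend on $\delta$. For $\delta$ small enough this survives a union bound over all such sets. Hence $\liminf\lambda_p(s_n\Vh)>0$ almost surely.

\medskip
\emph{Step 2 (the largest eigenvalue).}
Let $*$ index the largest radius. By Borel--Cantelli, eventually $R_*\ge n^{0.35}$ and $\max_{l\ne l'}|u_l^\top u_{l'}|\le n^{-1/3}$. For any two other members $i,j$ of the group of $*$,
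\[
\|r_i\|\ge|u_*^\top r_i|\ge R_*\Big(\frac1{2g}-2n^{-1/3}\Big)\ge\frac{R_*}{4g},\qquad\|r_i-r_j\|\le R_i+R_j .
\]
The unit vectors $f_l=\Vh^{-1/2}r_l/\|\Vh^{-1/2}r_l\|$ satisfy $y\sum_lf_lf_l^\top=I$, so $(f_i^\top f_j)^2\le1/y-1\le1/3$. Thus $\|\Vh^{-1/2}(r_i-r_j)\|^2\ge\frac23\|\Vh^{-1/2}r_i\|^2$. With Step~1 this gives
\begin{equation}\label{eq:spike}
\lambda_1(s_n\Vh)\ge\frac23\,\lambda_p(s_n\Vh)\,\frac{\|r_i\|^2}{\|r_i-r_j\|^2}\gtrsim\frac{n^{0.7}}{g^2(R_i+R_j)^2}.
\end{equation}

\medskip
\emph{Step 3 (part (i)).}
For each $n$, assign the indices to groups by a uniform random permutation, independently over $n$ and of the errors. Almost surely, at least $\sqrt n/4$ of the first $n$ radii are below $n^{-1/5}$ for all large $n$. Given the radii, the group of $*$ then contains two of these with probability at least a constant times $1/n$, independently over $n$. By the second Borel--Cantelli lemma this happens infinitely often. By Fubini's theorem, we can fix a deterministic sequence of partitions for which it still happens infinitely often almost surely.

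Along those $n$, \eqref{eq:spike} gives $ps_n=\tr(s_n\Vh)\gtrsim n^{1.1}/g^2$, so $s_n\to\infty$. Since the ESD of $s_n\Vh$ tends to $F$, the ESD of $\Vh$ tends to the point mass at zero.

\medskip
\emph{Step 4 (part (ii)).}
With probability tending to one, the group of $*$ contains two other radii below $1$. By \eqref{eq:spike} and Theorem~\ref{thm:main}, with probability tending to one the eigenvalues of $\widehat\sigma^2\Vh$ then satisfy $\ell_1\ge n^{2/3}$ and $\sum_j\ell_j\le2p$. In that case at most $4p/\ell_1$ of them exceed $\ell_1/2$. Splitting \eqref{eq:lw} accordingly, with $b=n^{-1/3}$,
\[
\ell_1|\widehat m_b(\ell_1)|\lesssim\frac1p\sum_j\frac{\ell_1}{b\ell_j+\ell_1-\ell_j}\le2+\frac8{b\ell_1}=O(1).
\]
Hence $\widehat\varphi_b(\ell_1)\gtrsim n^{2/3}$. Since $\Sigma^\star=I$, we conclude that $\mathcal D(\widehat\Sigma_{\mathrm{RRE}})\ge p^{-1}\{\widehat\varphi_b(\ell_1)-1\}^2\gtrsim n^{1/3}$ with probability tending to one. \hfill$\square$

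\end{document}
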